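# Efficient Robust Training of Two-layer ReLU Networks: Near-linear Width and Near-quadratic Time in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU artificial neural network (ANN) needs no more than $n+1$ neurons to minimize a standard training loss on $n$ points. Convex adversarial training extends the underlying convex formulation to perturbed inputs, but it has exponential size and does not guarantee any particular robustness radius. If the two classes are at distance $\Delta$, no classifier is robust at radius $\Delta/2$. The known polynomial-size shallow constructions are Euclidean, and they lose a factor $\sqrt d$ against this limit under $\ell_\infty$ attacks in dimension $d$. In this work, we reduce the loss to $O(\log\log n)$, for every data set and every norm. For each fixed $\rho>0$, a deterministic algorithm returns a one-hidden-layer ReLU network that is certifiably robust at radius $\Omega(\Delta/\log\log n)$. Up to a polynomial in the ratio of the data diameter to $\Delta$, the width is $n^{1+\rho}$ and the running time is $n^{2+\rho}d$. Without any separation assumption, the network makes no more robust training errors than the best classifier of any kind makes at an $O(\log\log n)$ times larger radius. We also prove that $\ell_\infty$ robustness at a fixed fraction $\epsilon/\Delta$ can require $n^{1+\Omega(\epsilon/\Delta)}$ first-layer neurons, at any depth. The radius at which robustness stops being essentially free in width is therefore determined up to a factor $\log\log n$.

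## 1 Introduction

Artificial neural networks (ANNs) that fit their training data can often be fooled by small input perturbations [15]. Adversarial training addresses this weakness by minimizing the worst loss over a ball around each training point [21]. The resulting min-max problem is non-convex, and back-propagation gives no general assurance of solving it. For standard training of one-hidden-layer ReLU networks, Pilanci and Ergen found an exact convex formulation and showed that $n+1$ neurons suffice [23]. Bai, Gautam, and Sojoudi carried this approach over to adversarial training, obtaining convex programs whose solutions are certified on the training data [2, 3].

Their work leaves three obstacles on the way to efficient robust training:

- **No radius guarantee:** Every neuron must keep one activation state on each perturbation ball. This restriction can limit the radius to $O(\Delta/n)$, where $\Delta$ is the distance between the classes (Section 2.1).
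- **Exponential size:** The program enumerates activation patterns. Sampling them controls the cost, but does not ensure that a robust network is found.
- **Unknown width:** The bound $n+1$ uses the fact that the loss depends on $n$ network outputs. The adversarial loss depends on infinitely many.

This paper addresses all three, at the price of a factor $\log\log n$ in the radius and of large output weights. The guarantee holds for every norm, including the $\ell_\infty$ norm considered in [2, 3], and it does not deteriorate with the dimension. Table 1 compares it with earlier results.

**Table 1.** Worst-case $\ell_\infty$ guarantees for $n$ points in $\mathbb R^d$ whose diameter is $O(\Delta)$. The constant $\rho>0$ is arbitrary.

| Method | Hidden layers | Radius | Size |
|---|---|---|---|
| Convex adversarial training [2, 3] | One | Can be $O(\Delta/n)$ | Exponentially many patterns |
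| Euclidean methods (e.g., Section 3.1) | One | $\Omega(\Delta/\sqrt d)$ | Polynomial |
| Deep memorization [28] | Many | Any value below $\Delta/2$ | Polynomial |
| **Theorem 2.1** | **One** | $\Omega(\Delta/\log\log\min\{n,d\})$ | Width $O(n^{1+\rho})$ |
| **Theorem 4.1** (lower bound) | Any | $\epsilon$, with $\epsilon/\Delta$ fixed | Width $n^{1+\Omega(\epsilon/\Delta)}$ needed |

Prior literature on shallow robust networks is mostly Euclidean. Gao et al. analyzed adversarial training of very wide networks [14]. Zhang et al. obtained polynomial width for $\ell_2$ perturbations of well-separated data on the sphere [29], and Bubeck, Li, and Nagaraj studied Lipschitz interpolation of generic data [6]. An $\ell_\infty$ ball of radius $\epsilon$ only fits in a Euclidean ball of radius $\epsilon\sqrt d$, while the separation need not grow when the norm is changed. This accounts for the factor $\sqrt d$ in Table 1.

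A parallel line of work studies robust memorization by deep networks [12, 19, 20, 28]. These networks can compute distances to the training points and then threshold them in a later layer. A single hidden layer has no later layer to use. To our knowledge, no earlier result gives one hidden layer polynomial width at a radius of even $\Delta/\mathrm{polylog}(nd)$ on arbitrary $\ell_\infty$ data.

The closest earlier idea comes from nearest neighbor search. Indyk built a decision tree with about $n^{1+\rho}$ leaves and approximation factor $O(\log\log d)$ for $\ell_\infty^d$ [17], and this factor is optimal for decision trees [1]. We borrow his doubly exponential sequence of thresholds, which is also related to Seymour's region growing [24]. His tree can be very deep, however, and collapsing a tree into one layer loses precision at every level. Our main step is a multiway split, valid in any norm, in which each part either has half the diameter or contains a very small fraction of the points. The second alternative pays for the lost precision. Other borrowed tools are credited where they are used.

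The main contributions of this work are summarized below:

- A near-linear width bound for robust one-hidden-layer networks in every norm, and a comparison with the best possible classifier on arbitrary data (Section 2);
- A near-quadratic-time algorithm that attains this bound and returns a certificate (Section 3);
- A superlinear width lower bound at every fixed relative radius (Section 4).

### 1.1 Notations

We consider scalar-output networks of width $m$,
$$
f(z)=\sum_{j=1}^m \alpha_j\big(\langle u_j,z\rangle+b_j\big)_+ ,
$$
where $(\cdot)_+=\max\{0,\cdot\}$. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^d$, and $\|\cdot\|_*$ is its dual. A *norming vector* for $v$ is a vector $u$ with $\|u\|_*=1$ and $\langle u,v\rangle=\|v\|$. For the $\ell_\infty$ norm, we always choose a signed coordinate vector.

The training points are $x_k\in\mathbb R^d$, with labels $y_k\in\{-1,1\}$, for $k\in[n]=\{1,\dots,n\}$. Both labels occur. The separation and the diameter are
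$$
\Delta=\min_{y_k\ne y_l}\|x_k-x_l\|,\qquad R=\max_{k,l}\|x_k-x_l\|.
$$
The diameter of a set $S\subseteq[n]$ means that of the corresponding points. We write $\mathrm{err}_\epsilon(f)$ for the number of indices $k$ such that $y_kf(z)\le0$ for some $z$ with $\|z-x_k\|\le\epsilon$. The function $f$ is *$\epsilon$-robust* if $\mathrm{err}_\epsilon(f)=0$.

Running times count real arithmetic operations, evaluations of $\exp$ and $\ln$, and evaluations of the norm, the dual norm, and norming vectors.

## 2 Robust Training at Near-linear Width

### 2.1 Prior Work – Convex Adversarial Training

Let $X$ be the data matrix, with the bias absorbed. The programs of [2, 3] attach weight vectors $v_i$ to diagonal $0/1$ matrices $D_i$ and impose the constraints
$$
(2D_i-I_n)Xv_i\ \ge\ \epsilon\|v_i\|_1. \tag{2.1}
$$
Under (2.1), the network is affine on each $\ell_\infty$ ball. The inner maximization then has a closed form, and the program upper-bounds the adversarial training objective.

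A simple example shows what this restriction costs. Place a negative point at the origin. Place $4N$ positive points on the boundary of $[-1,1]^2$, including the corners, at spacing $2/N$. Then $\Delta=1$ and $R=2$. If $\epsilon>1/N$, the open perturbation balls cover the boundary, so no neuron obeying (2.1) has a kink in the square. The network is then affine on the square and cannot fit the labels. A better radius therefore requires neurons that switch inside the balls.

### 2.2 A Guarantee for Every Data Set and Every Norm

Fix $\rho>0$, and define
$$
\bar\rho=\min\{\rho,1\},\qquad \kappa=\frac{20}{\bar\rho}\ln\frac e{\bar\rho},\qquad H=\big\lceil\log_{1+\rho}\ln(n+1)\big\rceil. \tag{2.2}
$$
For fixed $\rho$, the number $\kappa$ is a constant and $H=O(\log\log n)$.

**Theorem 2.1.** *Consider any norm and any data set with $\Delta>0$. Suppose that*
$$
\epsilon\le\frac{\Delta}{20000\,\kappa\,(H+1)}. \tag{2.3}
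$$
*Then there is a one-hidden-layer ReLU network $f$ of width*
$$
m\le 4\,n^{1+3\rho}\,(2R/\Delta)^{6\kappa}
$$
*such that $y_kf(z)\ge1$ whenever $\|z-x_k\|\le\epsilon$. A deterministic algorithm finds it in time $n^{2+3\rho}\,d\,(2R/\Delta)^{O(\kappa)}$.*

*For the $\ell_\infty$ norm, the quantity $\ln(n+1)$ in (2.2) can be replaced by $\min\{\ln(n+1),\,10^4\kappa^2\ln(2d+1)\}$.*

The proof is presented in Appendix A.5. The network has zero adversarial hinge loss, and its width bound does not involve $d$. The constants have not been optimized. The ratio $R/\Delta$ is moderate in the usual $\ell_\infty$ setting: images lie in $[0,1]^d$, and common image data sets have well-separated classes [27].

Three regimes are worth noting.

- With $\rho$ fixed, the width and the time are polynomial in $n$, $d$, and $R/\Delta$, and the radius is $\Omega(\Delta/\log\log n)$. For the $\ell_\infty$ norm, the radius is also $\Omega(\Delta/\log\log d)$, regardless of $n$.
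- If $R/\Delta=n^{o(1)}$ and $\epsilon=o(\Delta/\log\log n)$, then (2.3) eventually holds for every fixed $\rho$, so the width is $n^{1+o(1)}$. Section 4 shows that this is optimal even for $\epsilon=0$.
- If $\epsilon/\Delta$ is a sufficiently small constant, we can take $\rho=(\ln(n+1))^{O(\epsilon/\Delta)}\ge1$ and $\kappa=20$.

The separation assumption can be removed. The next result compares the trained network with all classifiers, of any architecture and any size.

**Corollary 2.2.** *Consider any norm, any data set, and any $\epsilon>0$. Let $\epsilon'=10^4\kappa(H+1)\,\epsilon$. For fixed $\rho$, one can compute, in time polynomial in $n$, $d$, and $R/\epsilon'$, a one-hidden-layer ReLU network $f$ of width at most $4n^{1+3\rho}\max\{1,R/\epsilon'\}^{6\kappa}$ such that*
$$
\mathrm{err}_\epsilon(f)\ \le\ \min_{F:\,\mathbb R^d\to\mathbb R}\ \mathrm{err}_{\epsilon'}(F).
$$

The proof, given in Appendix A.6, uses the known connection between optimal robust error and bipartite matching [5, 26].

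## 3 An Algorithm for Robust ANN Training

The algorithm first builds a classifier that predicts the label of the largest of several affine scores. It then converts the scores into ReLU neurons. Throughout this section, $\epsilon$ satisfies (2.3), except where stated otherwise.

### 3.1 Certificates Without Fixed Activation Patterns

**Definition 3.1.** Let $S\subseteq[n]$, $D>0$, and $\gamma\in(0,1]$. An *$(S,D)$-certificate with margin $\gamma$* is a list of affine functions $A_1,\dots,A_M$, with labels $s_1,\dots,s_M\in\{-1,1\}$, such that:

- **(C1)** One of the functions is identically zero.
- **(C2)** $\|\nabla A_i\|_*\le1/D$ and $|A_i(x_k)|\le1$ for all $i\in[M]$ and $k\in S$.
- **(C3)** For each $k\in S$ and each $i$ with $s_i\ne y_k$, there is an index $i'$ such that $A_{i'}(z)\ge A_i(z)+\gamma$ whenever $\|z-x_k\|\le\epsilon$.

The inequality in (C3) is equivalent to
$$
A_{i'}(x_k)-A_i(x_k)\ \ge\ \gamma+\epsilon\,\|\nabla A_{i'}-\nabla A_i\|_* . \tag{3.1}
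$$
Like (2.1), this constraint is convex in the weights and can be checked directly. The difference is that it compares two scores with each other. The identity of the largest score may change many times inside one ball.

**Lemma 3.2.** *Let $\epsilon\le R$ be arbitrary. Given an $([n],R)$-certificate of size $M$ and margin $\gamma$, the network*
$$
f(z)=\sum_{i=1}^M s_i\sum_{l=0}^{\lceil2/\gamma\rceil}M^l\Big(\frac{A_i(z)}\gamma+1-l\Big)_+ \tag{3.2}
$$
*has width at most $4M/\gamma$ and satisfies $y_kf(z)\ge1$ whenever $\|z-x_k\|\le\epsilon$.*

The proof is provided in Appendix A.1. The inner sum is a piecewise-linear substitute for an exponential, so the largest score dominates, as in log-sum-exp networks [7].

For the Euclidean norm, the nearest neighbor rule already gives a certificate. Translate $x_1$ to the origin and take $A_k(z)=(\langle x_k,z\rangle-\|x_k\|_2^2/2)/R^2$ with label $y_k$. For any $\epsilon<\Delta/2$, the margin is $\Delta(\Delta/2-\epsilon)/R^2$. In other norms, comparisons of distances are not affine, and different scores are needed.

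### 3.2 Maximum-Entropy Scores

Fix a non-empty set $S\subseteq[n]$ of diameter at most $D$, and let $L=8\kappa+1$. For $\|w\|_*\le L$, define
$$
\Lambda(w)=\ln\Big(\frac1{|S|}\sum_{k\in S}e^{\langle w,x_k\rangle/D}\Big),\qquad
a_w(z)=\frac{\langle w,z\rangle}D-\Lambda(w)-\frac{\|w\|_*}8 .
$$
Each score $a_w$ is affine in $z$, and $a_0\equiv0$. The best score at a training point is the value of the convex optimization problem
$$
\varphi_k=\max_{\|w\|_*\le L}a_w(x_k)\ \ge\ 0. \tag{3.3}
$$
Apart from the bound on $w$, this is the dual of a regularized maximum-entropy problem [11].

**Lemma 3.3.** *Let $\|w\|_*\le L$ and $C_w=\{k\in S:\ a_w(x_k)\ge\varphi_k-\frac1{32}\}$.*

1. *If $\|w\|_*\le L-\frac12$, then $C_w$ has diameter at most $D/2$.*
2. *If $\|w\|_*>L-\frac12$, then $|C_w|\le e^{-\kappa}|S|$.*
3. *For each $k\in S$, at most $10^4\kappa^2$ conditional gradient steps produce a feasible $w_k$ with $a_{w_k}(x_k)\ge\varphi_k-\frac1{64}$. The set $V=\{0\}\cup\{w_k:k\in S\}$ satisfies $\ln|V|\le(1+\rho)^H$, for either definition of $H$ in Theorem 2.1.*

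The proof is provided in Appendix A.2. Intuitively, a nearly optimal $w$ in the interior is nearly stationary, which places $x_k$ close to one fixed weighted mean of the data. A nearly optimal $w$ near the boundary pays a large penalty, and only a few points can afford it.

### 3.3 Limiting the Overlap

The sets $C_w$ may overlap heavily, so recursing on all of them could create superpolynomially many subproblems. We therefore lower each score by an offset. For $h=0,\dots,H$, define the quotas, gaps, and offsets
$$
q_h=e^{-\kappa(1+\rho)^h},\qquad g_h=\frac1{512}\max\Big\{\frac1{(h+1)^2},\frac1{H+1}\Big\},\qquad \tau_h=2\sum_{h'<h}g_{h'} .
$$

> **Algorithm 3.1** Splitting a set $S$
>
> 1. Compute $V$ as in Lemma 3.3. Give $w=0$ the level $h(0)=0$, and set $\Phi_k=0$ for all $k\in S$.
> 2. For $h=0,\dots,H$, examine in turn each $w\in V$ that has no level yet. Accept $w$ if $h=H$, or if
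> $$\big|\{k\in S:\ a_w(x_k)-\tau_h\ge\Phi_k+g_h\}\big|\ \ge\ q_h|S|.$$
> On acceptance, set $h(w)=h$ and $\Phi_k\leftarrow\max\{\Phi_k,\ a_w(x_k)-\tau_h\}$ for all $k\in S$.
> 3. For each $w\in V$, return $h(w)$ and
> $$S_w=\{k\in S:\ a_w(x_k)-\tau_{h(w)}>\Phi_k-g_{h(w)}\}.$$

Call $w$ *contracting* if $h(w)=0$ and $\|w\|_*\le L-\frac12$, and call it *thin* otherwise. In particular, $w=0$ is contracting. Set $p_0=q_0$ and $p_h=q_{h-1}$ for $h\ge1$.

**Lemma 3.4.** *If $w$ is contracting, then $S_w$ has diameter at most $D/2$. If $w$ is thin, then $|S_w|\le p_{h(w)}|S|$. Moreover,*
$$
\sum_{w\in V}q_{h(w)}\,g_{h(w)}\ \le\ L+2. \tag{3.4}
$$

The proof is provided in Appendix A.3. Few scores can be accepted early, because each of them raises $\Phi_k$ at many points. A score that is accepted late was rejected one round earlier, so it is competitive at few points. Each round uses up one gap, and each gap must absorb the adversarial perturbation. This is the only source of the factor $\log\log n$.

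### 3.4 Nesting the Splits in One Layer

We now solve each part recursively and add a small multiple of its scores to the parent score. Refining a convex subdivision by such a perturbation is a standard device [10]. The issue here is to keep the perturbations large enough.

> **Algorithm 3.2** $\mathrm{Train}(S,D)$, for a set $S$ of diameter at most $D$
>
> 1. If $S$ does not contain both labels, return the single function $0$ with the label of $S$ (label $1$ if $S$ is empty), and the margin $1$.
> 2. Run Algorithm 3.1. Discard every thin $w$ with $S_w=\emptyset$.
> 3. For each remaining $w$, call $\mathrm{Train}(S_w,D/2)$ if $w$ is contracting, and $\mathrm{Train}(S_w,D)$ if $w$ is thin. Let $\mathcal A_w$ and $\gamma_w$ be the returned list and margin.
> 4. For each remaining $w$ and each $A\in\mathcal A_w$, return the function
> $$B_{w,A}=\frac1{2L}\Big(a_w-\tau_{h(w)}+\frac{g_{h(w)}}{20}\,A\Big)$$
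> with the label of $A$. Return the margin $\gamma=\min_w\ g_{h(w)}\gamma_w/(40L)$.

**Theorem 3.5.** *The call $\mathrm{Train}([n],R)$ terminates and returns an $([n],R)$-certificate with*
$$
M\le n^{1+2\rho}(2R/\Delta)^{3\kappa},\qquad 1/\gamma\le n^{\rho}(2R/\Delta)^{3\kappa}.
$$

The proof is provided in Appendix A.4. Scores from the same part share their parent term, which cancels exactly in (3.1). Consequently, the admissible radius does not shrink with the depth of the recursion.

## 4 A Width Lower Bound

The exponent in the bound $n^{1+o(1)}$ cannot be improved. Take $n$ vertices of $\{0,1\}^d$ with $d=\lceil\log_2n\rceil$, so that $R=\Delta=1$ in the $\ell_\infty$ norm. Networks of width $m$ have VC dimension $O(md\log(md))$ [4]. Hence some labeling requires $m=\Omega(n/\log^2n)$, even for $\epsilon=0$.

The next theorem shows that near-linear width also forces the relative radius to vanish. It restricts only the first layer, and allows arbitrary weights, activations, and depth.

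**Theorem 4.1.** *For every integer $t\ge1$ and all sufficiently large $n$, there is a data set of $n$ points in some $\ell_\infty^d$, with $R\le2\Delta$, that has the following property. If $W\in\mathbb R^{m\times d}$ and a function $z\mapsto F(Wz)$ is $\Delta/(2t)$-robust, then*
$$
m>\frac{n^{1+1/(4t)}}{16t^2}.
$$

The proof is provided in Appendix A.7. It combines the null-space argument of [19, 28], whose width bounds are at most linear in $n$, with graphs of large girth, as used for metric embeddings in [22].

For data with $R\le2\Delta$, Theorems 2.1 and 4.1 give a two-sided statement. Width $n^{1+o(1)}$ is always achievable when $\epsilon=o(\Delta/\log\log n)$. It is not always achievable when $\epsilon$ is any fixed positive fraction of $\Delta$.

## 5 Concluding Remarks

We showed that one hidden ReLU layer of near-linear width comes within a factor $O(\log\log n)$ of the best possible robustness radius, in every norm. The training method has the following advantages:

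- **A worst-case guarantee:** No distributional assumption is made, and the comparison is with all classifiers.
- **No enumeration or sampling of activation patterns:** The algorithm is deterministic and solves only the convex problems (3.3), to constant accuracy.
- **Verifiable robustness:** The inequalities (3.1) certify the network on the whole of every perturbation ball.

The results have limits. We do not know whether the factor $\log\log n$ can be replaced by a constant depending on $\rho$. The decision tree lower bound of [1] does not apply to networks. The output weights in (3.2) are integers with $O(\gamma^{-1}\log M)$ bits, so the algorithm controls the width and the robust loss but not the weight decay term of [2, 3]. Finally, the constants are large, and the guarantees concern the training set. Robust generalization is a separate problem [25].

## Appendix A. Proofs

We use throughout that $\kappa\ge20$, and hence $161\le L\le8.05\,\kappa$.

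### A.1 Proof of Lemma 3.2

The width is $M(\lceil2/\gamma\rceil+1)\le4M/\gamma$. Define the non-negative, non-decreasing function
$$
\psi(t)=\sum_{l\ge0}M^l\,(t/\gamma+1-l)_+ .
$$
Shifting the summation index gives
$$
\psi(t)-M\psi(t-\gamma)=(t/\gamma+1)_+ . \tag{A.1}
$$

Let $\|z-x_k\|\le\epsilon$ and $t=\max_iA_i(z)$. By (C1) and (C2), we have $0\le t\le1+\epsilon/R\le2$. The terms with $l>\lceil2/\gamma\rceil$ vanish for arguments at most $2$, so $f(z)=\sum_is_i\psi(A_i(z))$.

By (C3), every $i$ with $s_i\ne y_k$ satisfies $A_i(z)\le t-\gamma$. The maximum is therefore attained by a function with label $y_k$. Using (A.1),
$$
y_kf(z)\ge\psi(t)-M\psi(t-\gamma)\ge1. \qquad\square
$$

### A.2 Proof of Lemma 3.3

Let $\mu(w)$ be the mean of the points $x_k$, $k\in S$, under weights proportional to $e^{\langle w,x_k\rangle/D}$. Then $\nabla\Lambda(w)=\mu(w)/D$. The second derivative of $\Lambda$ in a direction $v$ is the variance of $\langle v,x_k\rangle/D$ under these weights. This variable lies in an interval of length $\|v\|_*$, so its variance is at most $\|v\|_*^2/4$. As in Hoeffding's lemma [16], it follows that
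$$
\Lambda(w+v)\le\Lambda(w)+\frac{\langle v,\mu(w)\rangle}D+\frac{\|v\|_*^2}8. \tag{A.2}
$$

*Part 1.* Let $k\in C_w$, and let $u$ be a norming vector for $x_k-\mu(w)$. The vector $w+u/2$ is feasible in (3.3). By (A.2) and the triangle inequality,
$$
\frac1{32}\ \ge\ a_{w+u/2}(x_k)-a_w(x_k)\ \ge\ \frac{\|x_k-\mu(w)\|}{2D}-\frac1{32}-\frac1{16}.
$$
Thus $\|x_k-\mu(w)\|\le D/4$ for every $k\in C_w$, and the diameter of $C_w$ is at most $D/2$.

*Part 2.* Since $\varphi_k\ge0$, each $k\in C_w$ satisfies
$$
\frac{\langle w,x_k\rangle}D-\Lambda(w)\ \ge\ \frac{L-1/2}8-\frac1{32}\ >\ \kappa .
$$
The exponential of the left side has mean one over $S$. Markov's inequality gives $|C_w|\le e^{-\kappa}|S|$.

*Part 3.* We use the conditional gradient method and its usual analysis [8, 18]. Start at $w^0=0$. At step $t$, let $v^t$ be $L$ times a norming vector for $x_k-\mu(w^t)$ if $\|x_k-\mu(w^t)\|>D/8$, and let $v^t=0$ otherwise. Then $v^t$ maximizes
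$$
G_t(v)=\frac{\langle v,x_k-\mu(w^t)\rangle}D-\frac{\|v\|_*}8
$$
over $\|v\|_*\le L$. Set $w^{t+1}=(1-\eta_t)w^t+\eta_tv^t$ with $\eta_t=2/(t+2)$, and let $e_t=\varphi_k-a_{w^t}(x_k)$.

The convexity of $\Lambda$ gives $e_t\le G_t(v^t)-G_t(w^t)$. Using (A.2), the convexity of the norm, and $\|v^t-w^t\|_*\le2L$, we obtain
$$
e_{t+1}\le(1-\eta_t)e_t+\eta_t^2L^2/2 .
$$
By induction, $e_t\le2L^2/(t+2)$ for $t\ge1$. Hence $T=\lceil128L^2\rceil\le10^4\kappa^2$ steps give $e_T\le1/64$.

We always have $|V|\le n+1$. For the $\ell_\infty$ norm, each $v^t$ takes one of $2d+1$ values, and the step sizes are fixed. So $|V|\le(2d+1)^T$, where the vector $0$ corresponds to the sequence of zero steps. With either definition of $H$, we get $\ln|V|\le(1+\rho)^H$. $\square$

### A.3 Proof of Lemma 3.4

The value $\Lambda(w)$ lies between the smallest and the largest of the numbers $\langle w,x_k\rangle/D$, $k\in S$. Therefore,
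$$
-\tfrac98L\le a_w(x_k)\le L\qquad\text{for all }k\in S. \tag{A.3}
$$

The gaps are non-increasing, with $g_0=1/512$. Also, $\tau_H\le\frac2{512}(\frac{\pi^2}6+1)<\frac6{512}$. Thus $\tau_H+g_0<1/64$. At termination,
$$
\Phi_k=\max_{w\in V}\big(a_w(x_k)-\tau_{h(w)}\big)\ \ge\ \varphi_k-\tfrac1{64}-\tau_H .
$$
Every $k\in S_w$ then satisfies $a_w(x_k)>\Phi_k-g_0\ge\varphi_k-\frac1{32}$, so $S_w\subseteq C_w$. Lemma 3.3 now gives the claims for all $w$ of level zero, whether contracting or thin.

Next, let $h=h(w)\ge1$. The vector $w$ was rejected in round $h-1$, when the running values were some $\Phi_k'\le\Phi_k$. For $k\in S_w$,
$$
a_w(x_k)-\tau_{h-1}\ >\ \Phi_k-g_h+2g_{h-1}\ \ge\ \Phi_k'+g_{h-1}.
$$
The rejection implies $|S_w|<q_{h-1}|S|=p_h|S|$.

Finally, an acceptance in a round $h<H$ raises the mean of $\Phi_k$ over $S$ by at least $q_hg_h$. This mean starts at $0$ and never exceeds $L$, by (A.3). The vectors of level $H$ contribute at most $|V|q_H\le1$ to (3.4), by part 3 of Lemma 3.3. The vector $0$ contributes at most $1$. This proves (3.4). $\square$

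### A.4 Proof of Theorem 3.5

For a call $\mathrm{Train}(S,D)$, let $N=\max\{1,|S|\}$, and let $j$ be the smallest non-negative integer with $2^{-j}D<\Delta$. Set $K=e^{2\kappa}$. We prove by induction on $N+j$ that the call returns an $(S,D)$-certificate with
$$
M\le N^{1+2\rho}K^j,\qquad 1/\gamma\le N^\rho K^j. \tag{A.4}
$$

This is clear if the call stops in step 1. Otherwise, $S$ contains both labels, so $D\ge\Delta$ and $j\ge1$. By Lemma 3.4, every recursive call receives a valid diameter bound. Its parameters satisfy

- $N_w\le N$ and $j_w=j-1$ if $w$ is contracting;
- $N_w\le p_{h(w)}N<N$ and $j_w=j$ if $w$ is thin and was not discarded.

The induction hypothesis therefore applies to all recursive calls.

**Step 1: Conditions (C1) and (C2).** The vector $w=0$ is kept, and $B_{0,0}\equiv0$. This gives (C1).

Let $A\in\mathcal A_w$, and let $z$ be within distance $\epsilon$ of a point of $S$. If $S_w$ is empty, then $A\equiv0$. Otherwise, $z$ is within distance $D+\epsilon\le2D$ of a point of $S_w$, and $\|\nabla A\|_*\le2/D$. In both cases $|A(z)|\le5$, so
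$$
\Big|\frac{g_{h(w)}}{20}A(z)\Big|\le\frac{g_{h(w)}}4 . \tag{A.5}
$$
Together with (A.3), this gives $|B_{w,A}(x_k)|\le(\frac98L+1)/(2L)\le1$ for $k\in S$. Also, $\|\nabla B_{w,A}\|_*\le(L+1)/(2LD)\le1/D$. This proves (C2).

**Step 2: Condition (C3).** Fix $k\in S$ and a function $B_{w,A}$ whose label differs from $y_k$. Write $g=g_{h(w)}$, and let $z$ range over the ball $\|z-x_k\|\le\epsilon$.

*Case 1: $k\in S_w$.* By induction, some $A'\in\mathcal A_w$ satisfies $A'\ge A+\gamma_w$ on the ball. There, $B_{w,A'}-B_{w,A}\ge g\gamma_w/(40L)\ge\gamma$.

*Case 2: $k\notin S_w$.* Choose $w'\in V$ with $a_{w'}(x_k)-\tau_{h(w')}=\Phi_k$. Then $k\in S_{w'}$, so $w'$ was kept, and $0\in\mathcal A_{w'}$ by (C1). By the definition of $S_w$, the shifted score of $w'$ exceeds that of $w$ at $x_k$ by at least $g$.

Moving from $x_k$ to $z$ changes this difference by at most $2L\epsilon/D$. By (2.3), $D\ge\Delta$, and $L\le8.05\kappa$,
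$$
\frac{2L\epsilon}D\le\frac1{1024(H+1)}\le\frac g2 .
$$
Using (A.5), we conclude that
$$
B_{w',0}(z)-B_{w,A}(z)\ \ge\ \frac{g-g/2-g/4}{2L}=\frac g{8L}\ \ge\ \gamma .
$$

**Step 3: Two numerical inequalities.** We claim that, for every level $h$,
$$
p_h^{1+\rho}\le q_h,\qquad p_h^{\rho}\le\frac{g_h}{40L}. \tag{A.6}
$$
The first is an equality for $h\ge1$ and is immediate for $h=0$.

For the second, let $\lambda=1+\bar\rho\,(h-1)_+$. Then $(1+\rho)^{(h-1)_+}\ge\lambda$ and $h+1\le2\lambda/\bar\rho$. Since $\bar\rho\kappa\ge2$, we have $e^{\bar\rho\kappa(\lambda-1)}\ge\lambda^2$. Thus,
$$
p_h^{-\rho}\ \ge\ e^{\bar\rho\kappa\lambda}\ \ge\ (e/\bar\rho)^{20}\lambda^2 .
$$
On the other hand, $L\le9\kappa$ and $\kappa\le20/\bar\rho^2$, so
$$
\frac{40L}{g_h}\ \le\ 40\cdot9\kappa\cdot512\,(h+1)^2\ \le\ 1.5\cdot10^7\,\frac{\lambda^2}{\bar\rho^4}.
$$
Because $e^{20}>4\cdot10^8$, the claim follows.

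**Step 4: Size.** By (3.4), the number of contracting vectors is at most
$$
\frac{L+2}{q_0g_0}=512(L+2)e^\kappa\le\frac K2 ,
$$
where the last inequality uses $\kappa\ge20$. For the thin vectors, (A.6) and (3.4) give
$$
\sum_{w\text{ thin}}p_{h(w)}^{1+2\rho}\ \le\ \frac1{40L}\sum_{w\in V}q_{h(w)}g_{h(w)}\ \le\ \frac12 .
$$
Summing over all recursive calls, we obtain
$$
M\ \le\ \sum_wN_w^{1+2\rho}K^{j_w}\ \le\ N^{1+2\rho}K^j. \tag{A.7}
$$

**Step 5: Margin.** If $w$ is contracting, then $40L/g_0=20480L\le K$, so
$$
\frac{40L}{g_0\gamma_w}\le K\cdot N^\rho K^{j-1}.
$$
If $w$ is thin and has level $h$, then (A.6) gives
$$
\frac{40L}{g_h\gamma_w}\le p_h^{-\rho}(p_hN)^\rho K^j .
$$
Both bounds equal $N^\rho K^j$. This completes the proof of (A.4).

For the initial call, $N=n$ and $j\le\log_2(2R/\Delta)$. Therefore $K^j\le(2R/\Delta)^{2\kappa/\ln2}\le(2R/\Delta)^{3\kappa}$. $\square$

### A.5 Proof of Theorem 2.1

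Apply Lemma 3.2 to the certificate of Theorem 3.5. The resulting network has the required robustness, and its width is at most $4M/\gamma\le4n^{1+3\rho}(2R/\Delta)^{6\kappa}$. The value of $H$ was used only through (2.3) and the inequality $\ln|V|\le(1+\rho)^H$. The $\ell_\infty$ refinement therefore follows as well.

It remains to bound the time. Computing $R$ takes $O(n^2d)$ operations. A call on $N$ points uses $O(\kappa^2N^2d)$ operations to compute $V$ and all scores $a_w(x_k)$. It uses $O(HN^2)$ more to assign the levels, and $O(d)$ for each function that it returns.

Let $j$ denote the value from Appendix A.4 for the initial call. By (A.7), the sum of $N$ over all calls at any one depth is at most $n^{1+2\rho}K^j$. The same bound holds for the total number of functions returned at that depth. A contracting step lowers $j$, and a thin step shrinks $N$ by a factor of at least $e^\kappa$. The depth is thus at most $j+\ln n+1$, and the recursion takes time
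$$
O\big((\kappa^2+H)(j+\ln n+1)\,n^{2+2\rho}K^jd\big).
$$
Here $H=O(\kappa\ln n)$, $(\ln n)^2=O(\kappa^2n^\rho)$, and $2R/\Delta\ge2$. The total is therefore $n^{2+3\rho}d\,(2R/\Delta)^{O(\kappa)}$, which also covers writing down (3.2). $\square$

### A.6 Proof of Corollary 2.2

Form the bipartite graph that joins $k$ and $l$ when $y_k\ne y_l$ and $\|x_k-x_l\|\le2\epsilon'$. The midpoint of such a pair lies in both balls of radius $\epsilon'$, so every function $F$ fails at one of the two indices. Hence $\mathrm{err}_{\epsilon'}(F)$ is at least the size of a minimum vertex cover. In a bipartite graph, such a cover can be computed in polynomial time [9].

Delete the points of the cover. If at most one label remains, return a constant network with one neuron. Otherwise, the remaining data have diameter at most $R$ and separation greater than $2\epsilon'=20000\kappa(H+1)\epsilon$. Theorem 2.1 gives a network of the stated width that is $\epsilon$-robust on them. It can fail only at the deleted indices. $\square$

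### A.7 Proof of Theorem 4.1

**The graph.** We use Erdős's deletion method [13]. Take a balanced random bipartite graph on $n$ vertices with edge probability $8n^{1/(4t)-1}$. Its expected number of edges is $(2-o(1))n^{1+1/(4t)}$. Its expected number of cycles of length at most $4t$ is $O_t(n)$.

Deleting one edge from each such cycle shows that, for large $n$, some bipartite graph $G$ has $d\ge n^{1+1/(4t)}$ edges and no cycle of length at most $4t$. Remove its isolated vertices, and label the two sides $+1$ and $-1$.

**The data.** We use one coordinate for each edge. For an edge $e=ab$ with positive endpoint $a$, and for any vertex $k$, let
$$
x_k(e)=\min\{\mathrm{dist}_{G-e}(a,k),\,4t\}.
$$
Then $x_a(e)=0$, and the absence of short cycles gives $x_b(e)=4t$. Along any edge other than $e$, this coordinate changes by at most $1$. Writing $\mathbf 1_e$ for the coordinate vector of $e$, we therefore have $R\le4t$ and
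$$
\|x_b-x_a-4t\,\mathbf 1_e\|_\infty\le1\qquad\text{for every edge }e=ab. \tag{A.8}
$$

We check that $\Delta\ge2t$. Let $a$ be a positive vertex and $k$ a negative one. If $\mathrm{dist}_G(a,k)\ge2t$, then any edge $e$ at $a$ has $x_k(e)\ge2t$. Otherwise, let $e=ab$ be the first edge of a shortest path from $a$ to $k$. The rest of the path avoids $e$ and has fewer than $2t$ edges, so $x_k(e)\ge x_b(e)-2t=2t$. In both cases, $x_a(e)=0$.

Hence $R\le2\Delta$ and $\Delta/(2t)\ge1$. Repeating points if necessary, we obtain exactly $n$ of them.

**The attack.** Suppose that $m\le d/(16t^2)$. Let $P$ be the orthogonal projection onto the row space of $W$. Since $\sum_e\|P\mathbf 1_e\|_2^2=\operatorname{tr}P\le m$, some edge $e=ab$ satisfies $\|P\mathbf 1_e\|_2\le1/(4t)$. Define
$$
v=4t\,(\mathbf 1_e-P\mathbf 1_e),\qquad r=x_b-x_a-v .
$$
Then $Wv=0$, and $\|r\|_\infty\le2$ by (A.8). The points $x_a+r/2$ and $x_b-r/2$ are within distance $1$ of $x_a$ and $x_b$, respectively. They differ by $v$, so the function $z\mapsto F(Wz)$ takes the same value at both. Since $y_a\ne y_b$, this function is not $\Delta/(2t)$-robust. $\square$
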